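# A Dimension that Optimally Replaces the Doubling Dimension in PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty, Li and Long showed that a class of doubling dimension $d$ under a known distribution can be learned from $O((d+\log(1/\delta))/\epsilon)$ examples. We define a parameter, the pinned dimension, by a recursive covering condition, and prove that for every class and distribution it is, up to constants, the smallest quantity that can replace $d$ in this bound. It is at most a constant times both the doubling dimension and the VC-dimension, and can be smaller than both by an unbounded factor. As an application, we obtain the optimal sample complexity of DNF formulas with a fixed number of terms under the uniform distribution, at inverse polynomial accuracy.

We then give a bound that involves only packing numbers. It uses a parameter $\kappa\le d$ that measures how fast a local packing can grow with the probability of the region where its members disagree. For every fixed $T$, the dimension $d$ can be replaced by $\kappa^{1-1/T}d^{1/T}$, and it can never be replaced by anything of smaller order than $\kappa$. This narrows the gap between packing-based upper and lower bounds from $\log(1/\epsilon)$ to $(\log(1/\epsilon))^{o(1)}$.

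Finally, we show that the remaining gap cannot be removed.

*Key words:* PAC learning, doubling dimension, local entropy, fixed distribution, sample complexity.

## 1. Introduction

Let $F$ be a set of classifiers, let $D$ be a known distribution over their domain, and let $\rho(f,g)$ be the probability under $D$ that $f$ and $g$ disagree. We study the number $m(\epsilon,\delta)$ of random examples needed to find, with probability $1-\delta$, a classifier within distance $\epsilon$ of an unknown $f\in F$.

Write $d_\epsilon$ for the doubling dimension of $(F,\rho)$ at scales $\epsilon$ and above. The main theorem of Bshouty, Li and Long [6, Theorem 5] is

$$m(\epsilon,\delta)=O\left(\frac{d_{\epsilon/4}+\log(1/\delta)}{\epsilon}\right).\tag{1}$$

Hanneke [7] later proved the incomparable bound

$$m(\epsilon,\delta)=O\left(\frac{\mathrm{VC}(F)+\log(1/\delta)}{\epsilon}\right),\tag{2}$$

which is now known to be attained by a majority of three consistent classifiers [14]. Each bound is tight in the worst case. For a given pair $(F,D)$, however, the usual information-theoretic lower bound falls short of (1) by a factor $\log(1/\epsilon)$. The conclusion of [6] notes the lack of lower bounds, and asks for an averaged notion of local crowding that is bounded by the VC-dimension.

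We introduce the *pinned dimension* $p^\lambda_\epsilon$, where $\lambda\in(0,1/2]$ should be thought of as a constant. The doubling dimension counts the successive splittings needed to cut a ball into balls of smaller radius. The pinned dimension counts the same thing, but lets each splitting depend on one random point at which the target differs from the center of the ball. We prove

$$m(\epsilon,\delta)=O\left(\frac{p^\lambda_\epsilon+\log(1/\delta)}{\lambda\epsilon}\right).\tag{3}$$

We also prove a converse for every $F$ and $D$: if $m(r,\delta)=O((K+\log(1/\delta))/r)$ for all $r\ge\epsilon$ and all $\delta$, where $K\ge1$, then $p^\lambda_{8\epsilon}=O(K)$ for a constant $\lambda$. Thus (3) contains (1), (2) and every other bound of their form.

The improvement is visible on natural classes. For DNF formulas with a fixed number of terms on $n$ uniform bits, with $\epsilon=1/n$ and $\delta=1/4$, the bounds (1) and (2) are at least of order $n\log^2n$ and $n^2$. The bound (3) gives the correct order, $n\log n$.

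Next we ask how much of (3) can be obtained from packing numbers alone. Roughly, the *growth dimension* $\kappa$ is the least exponent such that an $r$-ball contains at most $(2+D(A)/r)^\kappa$ well-separated classifiers that differ from its center mainly inside a set $A$. It satisfies $\kappa\le d\le\kappa\log(2+1/\epsilon)$. For every positive integer $T$ we prove

$$m(\epsilon,\delta)\le 2^{O(T)}\cdot\frac{\kappa^{1-1/T}d^{1/T}+\log(1/\delta)}{\epsilon},\tag{4}$$

with both dimensions taken at scale $2^{-O(T)}\epsilon$. The case $T=1$ is (1). Conversely, every valid $K$ as above satisfies $\kappa=O(K)$. The best choice of $T$ leaves a gap of

$$2^{O(\sqrt{\log\log(1/\epsilon)})},\tag{5}$$

and we construct classes for which a gap of this size occurs.

Bounds in terms of local entropy go back to Le Cam [11] and Birgé [4], and learning from a cover under a fixed distribution to Benedek and Itai [3]. Zhivotovskiy [18] extended (1) to noisy problems. The probability of the disagreement region appears in refined bounds for consistent learners [8] and, together with the doubling dimension, in bounds on $\epsilon$-nets [10]. These results do not improve on the minimum of (1) and (2) for our problem.

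We borrow several ideas. Random counterexamples were studied by Angluin and Dohrn [1], and conditioning on an error region is central to [17, 7]. Our recursive definition is in the spirit of Littlestone's dimension [12]. The proof of (4) adapts the container method from combinatorics [9, 2, 15]. The construction for (5) combines the graphs of polynomials used in [6] with Shamir's secret sharing [16].

## 2. Preliminaries

### 2.1. Learning

A *classifier* is a map from a domain $X$ to $\{0,1\}$. Fix a nonempty set $F$ of classifiers and a distribution $D$ on $X$. Let $m(\epsilon,\delta)$ be the least $m$ for which some algorithm, given $m$ independent points from $D$ labeled by any $f\in F$, outputs $h$ with $\rho(f,h)\le\epsilon$ with probability at least $1-\delta$. The algorithm may be randomized and may depend on $F,D,\epsilon,\delta$.

Throughout, $0<\delta\le1/4$, $\log$ has base 2, and $C$ denotes an absolute constant that may change between occurrences. As is customary, we assume that the events and maps we consider are measurable.

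### 2.2. Metrics and dimensions

Let $B(c,r)=\{f\in F:\rho(c,f)\le r\}$. A *$\gamma$-packing* is a set whose members are at pairwise distance greater than $\gamma$. A *$\gamma$-cover* of $W$ is a subset of $W$ that has a member within $\gamma$ of each member of $W$. A maximal $\gamma$-packing of $W$ is a $\gamma$-cover.

The *doubling dimension* $d_\epsilon$ is the least $d\ge1$ such that, for all $c\in F$ and $r\ge\epsilon$, every $r/2$-packing of $B(c,r)$ has at most $2^d$ members. This agrees with the covering definition in [6] up to constant factors in $d$ and $\epsilon$. A subscript $\epsilon=0$ means that all $r>0$ are allowed.

When a center $c\in F$ and a radius $r$ are fixed, we write

$$S_f=\{x:f(x)\ne c(x)\},\qquad D_f=D(\,\cdot\mid S_f),\qquad Z=B(c,r)\setminus B(c,r/4).$$

We call $Z$ the *shell* of $(c,r)$, and a draw from $D_f$ a *random counterexample*.

For $\lambda\in(0,1/2]$, the *$\lambda$-rank* of a set $V\subseteq Z$ is defined as follows.

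- $V$ has rank $0$ if it is contained in $B(g,r/4)$ for some $g\in F$.
- $V$ has rank at most $k+1$ if there is a randomized map $x\mapsto V_x$, from $X$ to subsets of $Z$ of rank at most $k$, such that $\Pr_{x\sim D_f}[f\in V_x]\ge\lambda$ for every $f\in V$. The probability includes the randomness of the map.

The *pinned dimension* $p^\lambda_\epsilon$ is the supremum of the $\lambda$-rank of the shell of $(c,r)$ over all $c\in F$ and $r\ge\epsilon$.

Passing to a subset does not increase the rank. A union of two sets of rank at most $k$ has rank at most $k+1$, since we can ignore $x$ and choose one of them by a fair coin. So a set contained in $2^k$ balls of radius $r/4$ has rank at most $k$, and

$$p^\lambda_\epsilon\le\lceil2d_{\epsilon/2}\rceil.\tag{6}$$

For $0<\sigma\le1/64$, the *growth dimension* $\kappa^\sigma_\epsilon$ is the least $\kappa\ge1$ such that, for all $c\in F$, $r\ge\epsilon$ and $A\subseteq X$, every $r/2$-packing of

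$$B_A(c,r)=\{f\in B(c,r):D(S_f\setminus A)\le\sigma r\}$$

has at most $(2+D(A)/r)^\kappa$ members. Directly from the definitions, taking $A=X$ for the second inequality,

$$\kappa^\sigma_\epsilon\le d_\epsilon\le\kappa^\sigma_\epsilon\log(2+1/\epsilon).\tag{7}$$

**Lemma 1.** *Let $W\subseteq B(c,r)$, $0<\gamma<r$ and $I=\lceil\log(r/\gamma)\rceil$. Then $W$ has a $\gamma$-cover of size at most $2^{Id_\gamma}$. If $D(S_f\setminus A)\le\sigma\gamma$ for all $f\in W$, it has one of size at most $(2+D(A)/\gamma)^{I\kappa^\sigma_\gamma}$.*

**Proof:** Start with the ball $B(c,2^I\gamma)$. For $i=I,\dots,1$, replace each current ball $B(c',2^i\gamma)$ by the balls of half its radius centered at a maximal $2^{i-1}\gamma$-packing of $W\cap B(c',2^i\gamma)$. Each step multiplies the number of balls by at most $2^{d_\gamma}$.

Under the extra hypothesis, any $f\in W$ and $c'\in W\cup\{c\}$ disagree outside $A$ on a set of probability at most $2\sigma\gamma\le\sigma2^i\gamma$. So the packing lies in $B_A(c',2^i\gamma)$, and the multiplier is at most $(2+D(A)/\gamma)^{\kappa^\sigma_\gamma}$. □

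**Lemma 2 ([5]).** *For any distribution $Q$ on $X$ and any $f\in F$, with probability at least $1-\delta$, every $g\in F$ that agrees with $f$ on $\lceil C(\mathrm{VC}(F)+\log(1/\delta))\rceil$ independent draws from $Q$ satisfies $Q(g\ne f)\le1/10$.*

### 2.3. Probability

We use the inequality $1-x\ge4^{-x}$ for $0\le x\le1/2$, and the standard Chernoff bounds.

**Lemma 3.** *Let $Y$ be binomial and $0<\eta\le1$. If $\mathbf EY\ge\mu$, then $\Pr[Y\le(1-\eta)\mu]\le e^{-\eta^2\mu/2}$. If $\mathbf EY\le\mu$, then $\Pr[Y\ge(1+\eta)\mu]\le e^{-\eta^2\mu/3}$, and $\Pr[Y\ge t]\le2^{-t}$ for all $t\ge6\mu$.*

## 3. The optimal upper bound

**Theorem 4.** *For all $F$, $D$ and $0<\epsilon<1$, the following hold.*

*(a) For all $\lambda\in(0,1/2]$ and all $\delta$,*
$$m(\epsilon,\delta)\le C\,\frac{p^\lambda_\epsilon+\log(1/\delta)}{\lambda\epsilon}.$$
*The algorithm outputs a member of $F$.*

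*(b) Let $K\ge0$ and $b\ge1$. If $m(r,\delta)\le(K+b\log(1/\delta))/r$ for all $r\ge\epsilon$ and all $\delta$, then $p^\lambda_{8\epsilon}\le C(K+b)$ for every $\lambda\le1/(Cb)$.*

Both parts go through an intermediate object. A *$(k,\delta)$-rule* for $(c,r)$ is a randomized map from $X^k$ to lists of at most $2^k$ members of $F$, with the following property. For every $f\in Z$, on input drawn from $D_f^k$, the list has a member within $r/4$ of $f$ with probability at least $1-\delta$. A $(k,\delta)$-rule gives a $(k',\delta)$-rule for every $k'\ge k$.

**Lemma 5.** *If there is a $(k,\delta)$-rule for every $c\in F$ and $r\ge\epsilon$, then $m(\epsilon,\delta)\le C(k+\log(1/\delta))/\epsilon$, with outputs in $F$.*

**Proof:** Put $J=\lceil\log(1/\epsilon)\rceil$, and

$$r_j=2^j\epsilon,\qquad\delta_j=4^{-j}\delta,\qquad n_j=\lceil Cj(k+\log(1/\delta))/r_j\rceil.$$

Any $c_J\in F$ is within $r_J$ of the target $f$. For $j=J,\dots,1$, we obtain $c_{j-1}$ from $c_j$ as follows.

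1. Draw $n_j$ fresh examples. If $c_j$ misclassifies at least $(j+1)k$ of them, split the first $(j+1)k$ misclassified points into $j+1$ groups, and run the rule for $(c_j,r_j)$ independently on each group. Let $L$ consist of $c_j$ and all classifiers so listed.
2. Draw $n_j$ more examples, and let $c_{j-1}$ be a member of $L$ with the fewest errors on them.

Suppose $\rho(c_j,f)\le r_j$. We claim that $L$ has a member within $r_j/4$ of $f$, except with probability $2\delta_j$. This is clear if $\rho(c_j,f)\le r_j/4$. Otherwise, by Lemma 3, there are enough misclassified points except with probability $\delta_j$. Given this, they are independent random counterexamples, so all runs fail with probability at most $\delta^{j+1}\le\delta_j$.

In step 2, a classifier within $r_j/4$ of $f$ has training error at least $3r_j/8$ with probability at most $e^{-n_jr_j/48}$. A classifier farther than $r_j/2$ has training error at most $3r_j/8$ with probability at most $e^{-n_jr_j/64}$. Since $|L|\le1+(j+1)2^k$, we have $|L|e^{-n_jr_j/64}\le\delta_j$ for large $C$.

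Hence $\rho(c_{j-1},f)\le r_{j-1}$ except with probability $3\delta_j$. As $\sum_j3\delta_j\le\delta$, the output $c_0$ is as required. The number of examples is $2\sum_jn_j=O((k+\log(1/\delta))/\epsilon)$. □

For the converse, a rule has to simulate a whole training set while seeing only counterexamples. It can afford to guess the rest, because its list may be exponentially long.

**Lemma 6.** *For all $c\in F$, $r>0$ and $\delta$, there is a $(k,\delta)$-rule for $(c,r)$ with $k\le C(r\,m(r/8,\delta)+\log(1/\delta))$, provided this quantity is finite.*

**Proof:** Let $m=m(r/8,\delta)$ and take a corresponding algorithm. Replace its output by a member of $F$ within $r/8$ of it if there is one, and by $c$ otherwise. The resulting algorithm $\mathcal A$ is within $r/4$ of the target with probability at least $1-\delta$.

If $r>1/2$, draw $m$ points from $D$ and list the outputs of $\mathcal A$ on all $2^m$ labelings. This is an $(m,\delta)$-rule, and $m\le2rm$.

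Now let $r\le1/2$, $\ell=\lceil6rm+\log(2/\delta)\rceil$ and $M=\lceil4^{rm}\ln(2/\delta)\rceil$. Given counterexamples $x_1,\dots,x_\ell$, perform $M$ independent trials for each $i=0,\dots,\min(\ell,m)$. In a trial, label $x_1,\dots,x_i$ by $1-c$, add $m-i$ fresh points from $D$ labeled by $c$, shuffle, and list the output of $\mathcal A$.

Fix $f\in Z$. Call a trial *clean* if none of its fresh points lies in $S_f$. A trial is clean with probability at least $(1-r)^m\ge4^{-rm}$. So, for a given $i$, some trial is clean except with probability $\delta/2$. The input to $\mathcal A$ in the first clean trial is distributed exactly as a true training set conditioned on having $i$ points in $S_f$. If $e_i$ is the failure probability of $\mathcal A$ under this conditioning, the list therefore fails with probability at most $e_i+\delta/2$, for every $i\le\min(\ell,m)$.

Average over $i=N$, where $N$ is binomial with parameters $m$ and $D(S_f)$. We have $\mathbf E\,e_N\le\delta$, and $\Pr[N>\ell]\le\delta/2$ by Lemma 3. So the list fails with probability at most $2\delta$. Two independent runs fail with probability at most $4\delta^2\le\delta$. They use $2\ell$ points and list at most $2(\ell+1)M$ classifiers, which gives the bound on $k$. □

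It remains to relate rules to the rank.

**Lemma 7.** *Fix $(c,r)$, with shell $Z$.*

*(a) If $Z$ has $\lambda$-rank at most $p$, then for every $\delta$ there is a $(k,\delta)$-rule with $k=\lceil8(p+\log(1/\delta))/\lambda\rceil$.*

*(b) Let $K\ge0$ and $b\ge1$. If for every $\delta$ there is a $(k,\delta)$-rule with $k\le K+b\log(1/\delta)$, then $Z$ has $\lambda$-rank $O(K+b)$ for every $\lambda\le1/(4b)$.*

**Proof:** (a) Maintain a collection of pairs $(V,i)$ in which $V$ has rank at most $i$, starting from $(Z,p)$. When a counterexample $x$ arrives, keep all pairs, and for each $(V,i)$ with $i\ge1$ add $(V_x,i-1)$, using the map in the definition of rank. After $k$ points there are at most $2^k$ pairs. For each pair $(V,0)$, list the center of an $r/4$-ball containing $V$.

Consider the least $i$ for which $f$ lies in the set of a pair $(V,i)$. While it is positive, each point decreases it with conditional probability at least $\lambda$. So the rule fails with probability at most $\Pr[\mathrm{Bin}(k,\lambda)<p]\le e^{-\lambda k/8}\le\delta$.

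(b) Let $k=\lceil2K+4b+1\rceil$ and $\delta=4^{-\lambda(k+1)-1}$. Then $\delta<(1-\lambda)^{k+1}$, and

$$K+b\log(1/\delta)\le K+(k+1)/2+2b\le k.$$

So there is a $(k,\delta)$-rule. Let $\omega$ be its internal randomness. Let $\phi_f(\omega,x_1,\dots,x_i)$ be the probability that it fails for $f$ when the remaining $k-i$ points are drawn from $D_f$. Define

$$V(\omega,x_1,\dots,x_i)=\{f\in Z:\phi_f(\omega,x_1,\dots,x_i)\le\delta(1-\lambda)^{-(i+1)}\}.$$

When $i=k$, each $\phi_f$ is $0$ or $1$ and the threshold is below $1$. So the set is covered by the $r/4$-balls around the listed classifiers, and has rank at most $k$.

For $i<k$, Markov's inequality shows that each $f\in V(\omega,x_1,\dots,x_i)$ belongs to $V(\omega,x_1,\dots,x_i,x)$ with probability at least $\lambda$ over $x\sim D_f$. By backward induction, $V(\omega)$ has rank at most $2k$. By Markov's inequality again, each $f\in Z$ belongs to $V(\omega)$ with probability at least $\lambda$. So $Z$ has rank at most $2k+1$. □

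**Proof of Theorem 4:** Part (a) follows from Lemmas 7(a) and 5. Under the hypothesis of (b), Lemma 6 gives $(k,\delta)$-rules with $k\le C(K+b\log(1/\delta))$ for all $c\in F$, $r\ge8\epsilon$ and $\delta$. Now apply Lemma 7(b). □

## 4. VC classes, and DNF under the uniform distribution

By (6), Theorem 4 implies (1). In this section we show that it also implies (2), and that it can improve on both. We use the rule that picks the smallest region containing the counterexamples, which is familiar from learning with positive and unlabeled data [13].

**Lemma 8.** *Suppose that for each $f\in Z$, with probability at least $1-\delta$, every $g\in F$ that agrees with $f$ on $k$ random counterexamples has $D_f(g\ne f)\le1/10$. Then there is a $(k,\delta)$-rule for $(c,r)$.*

**Proof:** Among the $g\in F$ for which $S_g$ contains all $k$ points, list one for which $D(S_g)$ is within $r/20$ of the infimum. The target is a candidate, and $g$ agrees with it on the $k$ points. So, with probability at least $1-\delta$,

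$$\rho(f,g)=2D(S_f\setminus S_g)+D(S_g)-D(S_f)\le r/5+r/20=r/4.\qquad□$$

Lemmas 2, 8 and 7(b) give the following.

**Proposition 9.** *There is an absolute constant $\lambda>0$ such that $p^\lambda_\epsilon=O(\mathrm{VC}(F)+1)$ for all $F$, $D$ and $\epsilon$.*

No such bound holds for the doubling dimension [6, Theorem 10].

**Proposition 10.** *Let $F$ consist of the DNF formulas with at most $s$ terms over $\{0,1\}^n$, and let $D$ be uniform. For an absolute constant $\lambda$, we have $p^\lambda_\epsilon=O(s\log(2s)\log(2n)+s\log(1/\epsilon))$. Hence*

$$m(\epsilon,\delta)=O\left(\frac{s\log(2s)\log(2n)+s\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right).$$

**Proof:** Fix $c\in F$, $r\ge\epsilon$ and $f\in Z$. Let $Q=D_f$ and $\eta=1/(20s)$. We first enclose every term $t$ in a bracket $t^-\le t\le t^+$ with $Q(t^+\ne t^-)\le\eta$, using few distinct brackets.

Start with the empty conjunction $u$. While $Q(u)>\eta$ and $t$ has a literal $y$ with $Q(y\mid u)\le3/4$, append $y$ to $u$. This stops within $O(\log(2s))$ steps, so there are $(2n+1)^{O(\log(2s))}$ possible outcomes $u$. If $Q(u)\le\eta$, use the bracket $[0,u]$.

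Otherwise use $[t,t]$. In this case every literal of $t$ has probability above $3/4$ under $Q(\cdot\mid u)$. That distribution is uniform on a set of density above $\epsilon\eta/4$, so its entropy exceeds $n-\log(4/(\epsilon\eta))$. A bit with a value of probability above $3/4$ has entropy below $5/6$. By subadditivity of entropy, at most $6\log(4/(\epsilon\eta))$ literals have probability above $3/4$. So at most $(4/(\epsilon\eta))^6$ terms arise for each $u$.

The total number $N$ of brackets therefore satisfies $\log N=O(\log(2s)\log(2n)+\log(1/\epsilon))$. Taking disjunctions, every $g\in F$ lies in one of at most $(N+1)^s$ brackets $[g^-,g^+]$ with $Q(g^+\ne g^-)\le1/20$.

If $Q(g\ne f)>1/10$, then the set $\{g^-=g^+\ne f\}$ has $Q$-probability above $1/20$, and $g$ disagrees with $f$ throughout it. A sample of $\lceil20(s\ln(N+1)+\ln(1/\delta))\rceil$ points from $Q$ meets all these sets with probability at least $1-\delta$. Apply Lemmas 8 and 7(b), and then Theorem 4(a). □

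To see that this is sharp, let $c=0$ and $r=2^{-w}$, for an integer $1\le w\le\sqrt n$. The monotone conjunctions of $w$ variables form an $r/2$-packing $G$ of the shell, so $d_r\ge\log|G|\ge(w/2)\log n$. Also, $\mathrm{VC}(F)\ge n$.

For $f\in G$, the density of $D_f^k$ with respect to $D^k$ is at most $2^{wk}$, and a listed classifier is within $r/4$ of at most one member of $G$. Summing the success probabilities of a $(k,1/4)$-rule over $G$ gives $\frac34|G|\le2^{(w+1)k}$, so $k=\Omega(\log n)$. By Lemma 6, $m(r/8,1/4)=\Omega((\log n)/r)$ for large $n$.

Thus, for fixed $s$ and $\epsilon=n^{-\Theta(1)}$, we have $m(\epsilon,1/4)=\Theta((\log n)/\epsilon)$. Both (1) and (2) are larger by a factor $\Omega(\log n)$.

## 5. A bound in terms of packing numbers

We now bound the pinned dimension of an arbitrary class. Suppose the target is close to some member of a long list. A counterexample at which few members of the list differ from $c$ shortens the list greatly. When such counterexamples are rare, the target differs from $c$ mostly inside a small known set. The growth dimension then supplies a much shorter, somewhat less accurate list, and we repeat.

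**Theorem 11.** *Let $T$ be a positive integer, $0<\sigma\le1/64$ and $\lambda=\sigma^{2T}$. Let $\kappa=\kappa^\sigma_{\lambda\epsilon}$ and $d=d_{\lambda\epsilon}$ be finite. Then*

$$p^\lambda_\epsilon\le C\log^2(1/\lambda)\,\kappa^{1-1/T}d^{1/T},$$

*and consequently*

$$m(\epsilon,\delta)\le C\sigma^{-3T}\cdot\frac{\kappa^{1-1/T}d^{1/T}+\log(1/\delta)}{\epsilon}.$$

**Proof:** Fix $c\in F$ and $r\ge\epsilon$. Put $K=\kappa^{1-1/T}d^{1/T}$, so that $K\ge\kappa$, and

$$a=\lceil\log(1/\lambda)\rceil,\qquad s=\lceil2aK\rceil,\qquad\gamma_j=\frac r4\left(\frac\sigma2\right)^{T-j}\quad(1\le j\le T).$$

Then $\gamma_j/(2r)\ge\lambda\ge2^{-a}$. In particular, $\gamma_j\ge\lambda\epsilon$.

For a finite $G\subseteq B(c,r)$, let $N_j(G)$ be the set of $f\in Z$ within $\gamma_j$ of some member of $G$. Let $R_j(n)$ be the supremum of the $\lambda$-rank of $N_j(G)$ over all such $G$ with $|G|\le2^n$. Since $\gamma_T=r/4$, we have $R_T(n)\le n+1$. We claim that, for $j<T$ and $n>0$,

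$$R_j(n)\le s+1+R_{j+1}(n'),\qquad\text{where } n'=a\kappa(a+n/s).\tag{8}$$

Let $\theta=2^{-n/s}$. For a nonempty finite $G\subseteq B(c,r)$, define

$$G_x=\{g\in G:x\in S_g\},\qquad A(G)=\{x:|G_x|\ge\theta|G|\},$$

$$W(G)=\{f\in Z:D(S_f\setminus A(G))\le2\gamma_j\}.$$

Since $\mathbf E_{x\sim D}|G_x|\le r|G|$, Markov's inequality gives $D(A(G))\le r/\theta$. Since $2\gamma_j=\sigma\gamma_{j+1}$, Lemma 1 gives a $\gamma_{j+1}$-cover of $W(G)$ of size at most

$$\left(2+\frac r{\theta\gamma_{j+1}}\right)^{a\kappa}\le\left(\frac{2r}{\theta\gamma_{j+1}}\right)^{a\kappa}\le2^{n'}.$$

So $W(G)$ has rank at most $R_{j+1}(n')$.

We show by induction on $i$ that, if $|G|<\theta^{-i}$, then $N_j(G)$ has rank at most $i+R_{j+1}(n')$. This is trivial when $G$ is empty, which covers $i=0$. Let $0<|G|<\theta^{-(i+1)}$. Given $x$, toss a fair coin, and set

$$V_x=\begin{cases}W(G)&\text{on heads,}\\ N_j(G_x)&\text{on tails, if }x\notin A(G),\\ \emptyset&\text{on tails, if }x\in A(G).\end{cases}$$

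For $x\notin A(G)$ we have $|G_x|<\theta|G|<\theta^{-i}$. So $V_x$ always has rank at most $i+R_{j+1}(n')$.

Now let $f\in N_j(G)$. If $f\in W(G)$, then $f\in V_x$ with probability at least $1/2$. Otherwise, choose $g\in G$ within $\gamma_j$ of $f$. Then

$$D\big((S_f\cap S_g)\setminus A(G)\big)>2\gamma_j-\gamma_j=\gamma_j.$$

For $x$ in this set, $g\in G_x$, and hence $f\in N_j(G_x)$. Therefore $\Pr_{x\sim D_f}[f\in V_x]\ge\gamma_j/(2r)\ge\lambda$. This completes the induction. As $2^n<\theta^{-(s+1)}$, the case $i=s+1$ proves (8).

By Lemma 1, $Z$ has a $\gamma_1$-cover of size at most $2^{n_1}$, where $n_1=ad$. Define $n_{j+1}=a^2\kappa+(a\kappa/s)n_j$. Since $a\kappa/s\le\kappa/(2K)\le1/2$,

$$n_T\le2a^2\kappa+(\kappa/K)^{T-1}ad=2a^2\kappa+aK.$$

Applying (8) for $j=1,\dots,T-1$, and using $T\le a$, we find that $Z$ has rank at most

$$(T-1)(s+1)+n_T+1=O(a^2K).$$

The bound on $m(\epsilon,\delta)$ follows from Theorem 4(a) and $\log^2(1/\lambda)=O(\lambda^{-1/2})$. □

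Regard $\sigma$ as a constant. By (7), for each fixed $T$ the doubling dimension in (1) can be replaced by $\kappa\log^{1/T}(2/\epsilon)$. Taking instead $T=\lceil\sqrt{\log(2d/\kappa)}\rceil$, with $d=d_0$ and $\kappa=\kappa^\sigma_0$, gives

$$m(\epsilon,\delta)\le2^{O(\sqrt{\log(2d/\kappa)})}\cdot\frac{\kappa+\log(1/\delta)}\epsilon.\tag{9}$$

Finally, for small $\epsilon$, the choice $T=\lceil\sqrt{\log\log(1/\epsilon)}\rceil$ has $\lambda\ge\epsilon$, and (7) gives

$$m(\epsilon,\delta)\le2^{O(\sqrt{\log\log(1/\epsilon)})}\cdot\frac{\kappa^\sigma_{\epsilon^2}+\log(1/\delta)}\epsilon.\tag{10}$$

## 6. The growth dimension versus the sample complexity

We give two lower bounds. The first shows that the growth dimension in Theorem 11 is needed for every class. The second shows that the leading factors in (9) and (10) are needed for some classes.

### 6.1. A lower bound for every class

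**Theorem 12.** *For all $F$, $D$, $\epsilon$ and $0<\sigma\le1/64$,*

$$\kappa^\sigma_\epsilon\le1+p^{8\sigma}_\epsilon\log(2/\sigma).$$

*In particular, under the hypothesis of Theorem 4(b), $\kappa^\sigma_{8\epsilon}=O((K+b)\log(2b))$ for $\sigma=1/(Cb)$.*

**Proof:** Let $G$ be a finite $r/2$-packing of $B_A(c,r)$, with $r\ge\epsilon$, and put $u=D(A)/(\sigma r)$. We claim that $|G\cap V|\le u^k$ whenever $V\subseteq Z$ has $8\sigma$-rank at most $k$. For $k=0$, this holds because an $r/4$-ball contains at most one member of $G$.

Suppose $x\mapsto V_x$ shows that $V$ has rank at most $k+1$. Each $f\in G\cap V$ has $D_f(X\setminus A)\le4\sigma$, and $D_f$ has density at most $4/r$ with respect to $D$. Hence

$$4\sigma\le\Pr_{x\sim D_f}[x\in A\text{ and }f\in V_x]\le\frac4r\int_A\Pr[f\in V_x]\,dD(x).$$

Summing over $f\in G\cap V$ and using the induction hypothesis gives $4\sigma|G\cap V|\le(4/r)D(A)u^k$. This proves the claim.

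At most one member of $G$ lies outside $Z$. So, with $p=p^{8\sigma}_\epsilon$,

$$|G|\le1+u^p\le(2+D(A)/r)^{1+p\log(2/\sigma)}.$$

The last assertion follows from Theorem 4(b). □

Together with (7), this shows that no bound of the form (1) can save more than a factor $O(\log(1/\epsilon))$ over the doubling dimension. Proposition 10 attains that saving.

### 6.2. A tight lower bound using finite fields

**Theorem 13.** *For every sufficiently large integer $T$, there are a finite class $F$, a distribution $D$ and an $\epsilon>0$ with the following properties:*

- *$d_0$ and $\log(1/\epsilon)$ are at most $2^{CT^2}$;*
- *$\kappa^\sigma_0\le C$ for every $\sigma\le1/64$;*
- *$m(\epsilon,1/4)\ge2^T/(C\epsilon)$.*

**Proof:** For $1\le j\le T$, let

$$t_j=2^{T-j+4},\qquad q_1=2^{2^{T+4}},\qquad q_{j+1}=q_j^{t_j}.$$

Identify the polynomials of degree less than $t_j$ over $\mathrm{GF}(q_j)$ with the elements of $\mathrm{GF}(q_{j+1})$ by any bijection. A *chain* is a sequence $(P_0,\dots,P_T)$ in which $P_0\in\mathrm{GF}(q_1)$ and, for $j\ge1$, $P_j$ is a polynomial of degree less than $t_j$ over $\mathrm{GF}(q_j)$ with $P_j(0)=P_{j-1}$. Thus each $P_j$ determines all earlier entries.

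Let $w=1/q_T$ and $w_j=2^{-j}w$. The $j$th *block* of the domain is $\{j\}\times(\mathrm{GF}(q_j)\setminus\{0\})\times\mathrm{GF}(q_j)$, and each of its points has probability $w_j/(q_j-1)$. The block has probability $w_jq_j\le2^{-j}$. The remaining probability goes to one extra point.

The class $F$ consists of the zero function and, for each chain, the indicator function of

$$\{(j,u,P_j(u)):1\le j\le T,\ u\ne0\}.$$

The graph of $P_j$ has probability $w_j$. Distinct polynomials in block $j$ agree at fewer than $t_j$ points, so their graphs overlap in probability at most $\tau_jw_j$, where

$$\tau_j=t_j/q_j\le1/(2\sqrt{q_j})\le1/4.$$

Take $\epsilon=w/8$. Since $|F|=q_{T+1}+1$ and $\log q_{T+1}=2^{O(T^2)}$, the first property holds.

For the second property, let $G$ be an $r/2$-packing of $B_A(c,r)$, and remove the zero function if it is present. The diameter of $F$ is below $2w$, so we may assume $r<4w$. Let $J$ be the largest $j\le T$ with $w_j>r/16$, and note that $J\ge2$.

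If $J<T$, then $w_{J-1}\le r/4$. Two chains with the same $P_{J-1}$ are then at distance at most $2\sum_{i\ge J}w_i\le r/2$, so the members of $G$ have distinct entries $P_{J-1}$, and $|G|\le q_J$. If $J=T$, then $|G|\le q_T^{16}$. In both cases, the members of $G$ have distinct entries $P_J$, and $|G|\le q_J^{16}$.

Remove from $G$ the member, if any, that has the same $P_J$ as $c$. For each remaining member, the graph of $P_J$ meets $A$ in probability at least $(1-\tau_J)w_J-\sigma r\ge w_J/2$. Choose $M=\min(|G|,\sqrt{q_J})$ of these graphs. By inclusion-exclusion,

$$D(A)\ge Mw_J/2-M^2\tau_Jw_J/2\ge Mw_J/4,$$

so $M\le64D(A)/r$. For either value of the minimum, $|G|\le M^{32}$. The original packing therefore has at most $2+(64D(A)/r)^{32}\le(2+D(A)/r)^C$ members.

For the third property, let $c=0$, $r=w$ and $k=2^T$. Every chain lies in the shell. Choose the target uniformly among the chains: $P_0$ is uniform, and each $P_j$ is uniform subject to $P_j(0)=P_{j-1}$.

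A random counterexample has the form $(j,u,P_j(u))$, where the location $(j,u)$ is independent of the chain and block $j$ has probability at most $2^{1-j}$. Among $k$ counterexamples, the expected number in block $j$ is at most $t_j/8$. By Lemma 3, every block $j$ receives fewer than $t_j$ of them, except with probability $\sum_j2^{-t_j}\le2^{-15}$.

Condition on such a sequence of locations. Given $P_0,\dots,P_{j-1}$, the values of $P_j$ at fewer than $t_j$ distinct nonzero points are independent and uniform, by polynomial interpolation. Applying this for $j=1,\dots,T$ in turn shows that all the observed values together are independent of $P_0$.

Chains with different $P_0$ are at distance at least $2w_1(1-\tau_1)>r/2$. So a list of $2^k$ classifiers can succeed for at most $2^k$ values of $P_0$. Any rule thus succeeds with probability at most $2^{-15}+2^k/q_1<3/4$ on average over the target, and there is no $(2^T,1/4)$-rule for $(0,w)$.

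By Lemma 6, $C(w\,m(w/8,1/4)+2)>2^T$. For large $T$, this gives the third property. □

For these classes $\kappa$ is bounded, while $T=\Omega(\sqrt{\log d_0})$ and $T=\Omega(\sqrt{\log\log(1/\epsilon)})$. So the leading factors in (9) and (10) are optimal up to the constants in their exponents.

## 7. Conclusion

For a known distribution, the pinned dimension determines the best bound of the form $O((K+\log(1/\delta))/\epsilon)$, up to constants. The growth dimension determines it up to an arbitrarily small power of $\log(1/\epsilon)$, whereas the doubling dimension can be off by the full logarithm.

Like (1), our characterization concerns bounds that hold at all accuracies $r\ge\epsilon$. It does not determine $m(\epsilon,\delta)$ at a single $\epsilon$ when $r\,m(r,\delta)$ is much larger at some coarser scale $r$. A constant-factor characterization in that regime remains open.

Our algorithms use the distribution and are not computationally efficient. It would be interesting to know how many unlabeled examples can substitute for knowledge of $D$ in Theorems 4 and 11.
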